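\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Hierarchical Reinforcement Learning:\\
The Memory Needed to Collect Rewards in a Stochastic MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An MDP with $n$ collectible rewards has an exponentially large Markov state, since that state includes the set of rewards collected so far. We determine how much of this state a policy needs. Under deterministic dynamics, $\log n$ bits suffice for optimal behavior. Under stochastic dynamics, we prove that the best guarantee with $B$ bits of memory is a $\Theta(\log B/\log n)$ fraction of the optimal discounted return, for all $\log^3 n\le B\le n$. A constant fraction therefore requires $n^{\Omega(1)}$ bits. For one half of the optimum, $\sqrt n$ bits are necessary and sufficient up to a logarithmic factor, and the best asymptotic guarantee with $o(n)$ bits is exactly $1-1/e$. The trade-off is attained by a hierarchy of options that can be computed in time $2^{O(B)}$ times a polynomial. The impossibility result is unconditional and holds in a tree-shaped maze.
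\end{abstract}

\section{Introduction}
A person who searches a large building does not remember every drawer they have opened. They remember which floors are finished, which rooms are finished on this floor, and which drawers in this room. Hierarchy organizes a long task, and it also tells us what we may forget.

In Reinforcement Learning (RL), the options framework \citep{sutton} plays this role. Reward decomposition trains one option for each term of the reward and then combines the options. \citet{zahavy18,zahavy20} studied this approach for \emph{collectible} rewards, each of which is paid only once. Here the Markov state must say which of the $n$ rewards remain, so it takes $2^n$ values at every location. The purpose of the hierarchy is to avoid this state space.

\citeauthor{zahavy18} assumed deterministic dynamics, and singled this out as perhaps their most restrictive assumption. Under it, the problem is the Reward Discounted Traveling Salesman Problem (RD-TSP) of \citet{blum}. An optimal tour may be hard to find, but it is easy to follow: the agent only has to remember its current target. Under stochastic dynamics there is no fixed tour. Chance decides which rewards have been collected, and the right action depends on that set.

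This raises a question that precedes the choice of any learning or planning algorithm. Can the exponential state be replaced by a small one, and at what cost? We answer it for policies that see their location and keep $B$ bits about the past.

{\bf Our results:} Let $\rho(n,B)$ be the fraction of the optimal return that $B$ bits can guarantee in every MDP with at most $n$ collectible rewards. We prove that
$$\rho(n,B)=\Theta\left(\frac{\log B}{\log n}\right)\qquad\text{for }\log^3 n\le B\le n.$$

On the positive side, a hierarchy with $k+1$ levels and $O(kn^{1/(k+1)}\log n)$ bits collects $\OPT/(k+1)$. We compute it with a linear program. This gives an $O(\log n/\log\log n)$-approximation in quasipolynomial time, and a $2$-approximation in time $2^{O(\sqrt n\log n)}$ times a polynomial. The best previous guarantee that we know for compact policies under stochastic dynamics loses a logarithmic factor \citep{rz}. Our guarantee, apart from the running time, extends to all monotone submodular rewards.

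On the negative side, define
\begin{equation}\label{eq:theta}
\theta_0=1,\qquad \theta_k=1-e^{-\theta_{k-1}}.
\end{equation}
Thus $\theta_1\approx0.632$, $\theta_2\approx0.469$ and $\theta_k\le 2/(k+2)$. We show that for every fixed $k\ge1$, no policy with $o(n^{1/k})$ bits can guarantee more than $(\theta_k+o(1))\OPT$. In particular, no choice of options, and no rule for combining them, guarantees a constant fraction of $\OPT$ with $2^{n^{o(1)}}$ internal states. Finally, a second policy attains $\theta_1=1-1/e$ with $o(n)$ bits, so the first of these bounds is exact.

\section{Problem formulation}
We use the model of \citet{zahavy20} without the requirement of deterministic dynamics. Logarithms are binary, and $n\ge2$.

\begin{definition}[MDP with Collectible Rewards]
We are given a finite MDP $M=(S,A,P,\gamma,s_0)$ with $\gamma<1$, and distinct reward states $s_1,\dots,s_n\ne s_0$. The value of a policy $\pi$ is $J(\pi)=\E\sum_i\gamma^{\tau_i}$, where $\tau_i$ is the time of the first visit to $s_i$. $\OPT$ is the largest value of any history-dependent policy.
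\end{definition}

\begin{definition}[$B$-bit Policy]
A $B$-bit policy consists of a set $Q$ with $|Q|\le2^B$, an initial element of $Q$, and a mapping $S\times Q\to\Delta(A\times Q)$ from which it draws an action and the next memory state. We let $\rho(n,B)$ be the infimum of $\sup_\pi J(\pi)/\OPT$ over all MDPs with at most $n$ rewards and $\OPT>0$, where $\pi$ ranges over $B$-bit policies.
\end{definition}

The mapping may depend on $M$ in any way. So it may use the whole map, the value functions of the single rewards, and unlimited computation. Only its knowledge of the past is limited: whatever it knows about the collected set must be kept in $Q$. With $n$ bits it can store that set, so $\rho(n,n)=1$. We fix a deterministic optimal policy.

It is convenient to view discounting as termination. The agent survives each step with probability $\gamma$, independently of everything else. Then $J(\pi)$ is the expected number of distinct rewards that it visits while alive.

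An \emph{option from} $u\in\{0,\dots,n\}$ starts at $s_u$ and acts until it chooses to stop at a reward state. Its \emph{outcome} is the index of that reward, or $\bot$ if the agent dies first. Let $K_u$ be the set of outcome distributions of all such options, including randomized and history-dependent ones. Let $K_\bot$ contain only the point mass at $\bot$. The following is the usual description by occupancy measures \citep{puterman}.

\begin{lemma}\label{lem:option}
A distribution $p$ on $\{1,\dots,n,\bot\}$ is in $K_u$ if and only if there is a $\phi\ge0$ such that, for every $s\in S$,
\begin{equation}\label{eq:flow}
p(s)+\sum_a\phi(s,a)=\mathbf 1[s=s_u]+\gamma\sum_{s',a}\phi(s',a)P(s\mid s',a),
\end{equation}
where $p(s_i)=p_i$, and $p(s)=0$ at the other states. Hence $K_u$ is convex. Moreover, every $p\in K_u$ is realized by an option that looks only at the current state.
\end{lemma}
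\begin{proof}
The expected action counts of any option satisfy \eqref{eq:flow}. Conversely, let $x(s)$ be the left side of \eqref{eq:flow}. At $s$, stop with probability $p(s)/x(s)$ and play $a$ with probability $\phi(s,a)/x(s)$, acting arbitrarily if $x(s)=0$. Both $x$ and the expected visit counts of this option solve $x=\mathbf 1_{s_u}+\gamma x\tilde P$ for the same substochastic matrix $\tilde P$. Since $\gamma<1$ they are equal, so the outcome has distribution $p$.
\end{proof}

A policy that runs options in succession produces a \emph{route} $X_0=0,X_1,X_2,\dots$ of outcomes. We say that it \emph{claims} $X_t$ in round $t$. After death all outcomes are $\bot$. Its value is at least the expected number of distinct rewards that it claims. The optimal policy also has a route $X^*$, in which $X^*_t$ is the $t$-th distinct reward that it collects, or $\bot$ if there is none. Given the history up to round $t$, the distribution of $X^*_{t+1}$ is in $K_{X^*_t}$.

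\section{Policies with bounded memory}
We first present the hierarchy, and then show that it is optimal up to a constant factor. Two of the proofs are deferred to the supplementary material.

\subsection{Checkpoint Hierarchy (CH) performance}
Fix integers $m\ge2$ and $k\ge0$ with $T=m^{k+1}\ge n$. A task of level $0$ runs one option. A task of level $h\ge1$ runs $m$ tasks of level $h-1$. It remembers where each of them ended, and forgets everything else about them. CH runs one task of level $k+1$.

Formally, let $\lfloor t\rfloor_h=m^h\lfloor t/m^h\rfloor$. For $0\le t<T$, the \emph{checkpoints} are
$$C(t)=\bigcup_{h=0}^k\left\{t':\ m^h\text{ divides }t',\ \ \lfloor t\rfloor_{h+1}\le t'\le t\right\}.$$
The memory consists of $t$ and $Z_t=(X_{t'})_{t'\in C(t)}$. We have $t\in C(t)$, $|C(t)|\le(k+1)m$ and $C(t+1)\subseteq C(t)\cup\{t+1\}$. So $Z_{t+1}$ is a function of $(Z_t,X_{t+1})$.

Suppose that $0\le h\le k$ and $m^h$ divides $t_0<T$. Put $e_h(t_0)=\lfloor t_0\rfloor_{h+1}+m^{h+1}$. Then
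\begin{equation}\label{eq:nest}
C(t_0)\subseteq C(t)\qquad\text{for all }t_0\le t<e_h(t_0).
\end{equation}
Indeed, the terms of $C(t_0)$ with index at least $h$ keep their lower limits. The other terms equal $\{t_0\}$, which lies in term $h$.

The options are chosen by a linear program. Its variables $y_t(z,v)\ge0$ stand for $\Pr[Z_t=z,X_{t+1}=v]$, and we write $y_t(z)=\sum_vy_t(z,v)$. We maximize $\sum_{t,z}\sum_{i=1}^ny_t(z,i)$ subject to the following constraints.
\begin{enumerate}
\item[(a)] $y_0$ has total mass one, all of it on $z_0=0$. For $t<T-1$, $y_{t+1}(z')$ is the sum of $y_t(z,v)$ over the pairs $(z,v)$ that lead to $z'$.
\item[(b)] $y_t(z,\cdot)\in y_t(z)K_{z_t}$ for all $t$ and $z$.
\item[(c)] For all $h$ and $t_0$ as in \eqref{eq:nest}, every value $z$ of $Z_{t_0}$ and every reward $i$,
$$\sum_{t_0\le t<e_h(t_0)}\ \sum_{z'\text{ extending }z}y_t(z',i)\le y_{t_0}(z)\,\mathbf 1[z_{t_0}\ne i].$$
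\end{enumerate}
Constraint (b) is linear: it is \eqref{eq:flow} with the source term multiplied by $y_t(z)$. When $z_t=\bot$, it says that $y_t(z,i)=0$ for every reward $i$.

\begin{algorithm}[h]
\caption{CH: Checkpoint Hierarchy}
\begin{algorithmic}
\STATE {\bfseries Input:} MDP $M$, integers $m$ and $k$
\STATE Compute an optimal solution $y$ of the linear program
\FOR{$t=0,\dots,T-1$}
\STATE Run the option of Lemma \ref{lem:option} for the distribution $y_t(Z_t,\cdot)/y_t(Z_t)$
\STATE Store its outcome $X_{t+1}$, and erase the outcomes that are no longer checkpoints
\ENDFOR
\STATE Act arbitrarily from now on
\end{algorithmic}
\end{algorithm}

\begin{theorem}[CH Performance]\label{thm:ch}
For every MDP with $n\le m^{k+1}$ collectible rewards, CH is a $B$-bit policy with $B=\lceil3(k+1)m\log n\rceil$. It is computed in time $2^{O(B)}\mathrm{poly}(|M|)$, and
$$\frac{J(\mathrm{CH})}{\OPT}\ge\frac1{k+1}.$$
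\end{theorem}
\begin{proof}
The options need no memory of their own, so there are at most $(T+1)(n+2)^{(k+1)m}\le n^{3(k+1)m}$ memory states. The program has size $2^{O(B)}\mathrm{poly}(|M|)$.

\textbf{Step 1.} The value of the program is at least $\OPT$. To see this, take $y_t(z,v)=\Pr[Z^*_t=z,X^*_{t+1}=v]$ for the optimal route. Its objective value is $\OPT$, and (a) is clear. Constraint (b) holds because $K_{z_t}$ is convex. By \eqref{eq:nest}, the left side of (c) is the expected number of claims of $i$ in rounds $t_0+1,\dots,e_h(t_0)$, counted on the event $Z^*_{t_0}=z$. So (c) holds because $X^*$ never repeats a reward.

\textbf{Step 2.} Now consider CH. By (a) and induction, $(Z_t,X_{t+1})$ has distribution $y_t$. The route after round $t_0$ depends on the earlier route only through $Z_{t_0}$. So (c) says the following. Given $X_0,\dots,X_{t_0}$, the expected number of claims of $i$ in rounds $t_0+1,\dots,e_h(t_0)$ is at most one, and it is zero if $X_{t_0}=i$.

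\textbf{Step 3.} Let $N_i$ be the number of claims of $i$, and condition on the first of them being in round $t_0$. Define $t_{h+1}=e_h(t_h)$ as long as $t_h<T$. Then $m^h$ divides $t_h$, so the remaining rounds split into at most $k+1$ intervals $(t_h,t_{h+1}]$. By Step 2, the first interval has no claim of $i$, and each of the others has at most one in expectation. Hence $\E N_i\le(k+1)\Pr[N_i\ge1]$. Summing over $i$ and using Step 1 gives $\OPT\le(k+1)J(\mathrm{CH})$.
\end{proof}

The same memory suffices for more general rewards. Let $f$ be a monotone submodular function on sets of rewards, with $f(\emptyset)=0$. Let $J_f(\pi)$ be the expectation of $f$ on the set visited while alive. Equivalently, $J_f$ is the expected discounted sum of the marginal gains.

\begin{theorem}[Submodular Rewards]\label{thm:sub}
For $m$, $k$ and $B$ as in Theorem \ref{thm:ch}, there is a $B$-bit policy $\pi$ with $J_f(\pi)\ge\frac1{k+1}\max_{\pi'}J_f(\pi')$.
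\end{theorem}

\subsection{Impossibility Results}
CH pays for each level at which it forgets. We now show that every policy with comparable memory pays in the same way, whether or not it is hierarchical.

\begin{theorem}[Impossibility for $B$-bit Policies]\label{thm:imp}
For all integers $B,k\ge1$ and all $0<\varepsilon\le1$, there is an MDP with $n\le\left(B\,(21k/\varepsilon)^{13}\right)^k$ rewards and $O(nk/\varepsilon)$ states in which every $B$-bit policy $\pi$ has
$$\frac{J(\pi)}{\OPT}\le\theta_k+\varepsilon.$$
\end{theorem}

The MDP is a tree of rooms whose doors open at random. An agent with perfect memory enters almost every room exactly once. An agent with little memory enters a room a roughly Poisson number of times, and these fluctuations compound down the tree according to \eqref{eq:theta}. The corridor lengths are chosen so that spending more or less effort at any level does not help.

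We start with a single room. The difficulty is that the memory is rewritten at every step, so its whole trajectory may carry far more information than there are doors. The proof expresses the error using only a sparse random sample of this trajectory.

\begin{lemma}\label{lem:room}
Let a finite set $\Omega$ be partitioned into equal parts $\Omega_1,\dots,\Omega_b$, and let $\mu$ be the uniform probability measure on $\Omega$. Let $B\ge1$, let $Q'$ be a set with $|Q'|\le4^B$, and fix $q_0\in Q'$. In step $t=1,\dots,L$, an index $g_t\in\{1,\dots,b\}$ is drawn uniformly and independently of the past. Then a set $F_t\subseteq\Omega_{g_t}$ and a state $q_t\in Q'$ are drawn from a distribution that depends only on $(q_{t-1},g_t)$. With $x=\E\sum_t\mu(F_t)$,
$$\E\,\mu\Big(\bigcup_tF_t\Big)\le1-e^{-x}+\frac{2L}{b}\sqrt{\frac Bb}.$$
\end{lemma}
\begin{proof}
For $q\in Q'$ define $p^q(\omega)=\Pr[\omega\in F_t\mid q_{t-1}=q]$. This lies in $[0,1/b]$. Write $p_t=p^{q_{t-1}}$. Let $U_t$ be the indicator of $\Omega\setminus(F_1\cup\dots\cup F_t)$, and let $\xi_t=U_{t-1}(p_t-\mathbf 1_{F_t})$. Then $\xi_t$ has mean zero given the past, and $U_t=U_{t-1}(1-p_t)+\xi_t$. Therefore
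\begin{equation}\label{eq:expand}
U_L=\prod_{t=1}^L(1-p_t)+\sum_{j=1}^L\xi_j\prod_{t>j}(1-p_t).
\end{equation}
Since $0\le e^{-p}-(1-p)\le p^2/2$, the first term is at least $e^{-\sum_tp_t}-L/(2b^2)$. By Jensen's inequality, its expected integral over $\Omega$ is at least $e^{-x}-L/(2b^2)$.

For the second term, let $I\subseteq\{1,\dots,L\}$ contain each step with probability $1/b$, independently of everything else. Then
$$\prod_{t>j}(1-p_t)=\E_I\prod_{t\in I,\,t>j}(1-bp_t).$$
For a fixed set $I$ and a fixed tuple $r\in(Q')^I$, define
$$\Xi(I,r)=\sum_{j=1}^L\int\xi_j\prod_{t\in I,\,t>j}\left(1-bp^{r_t}\right)d\mu.$$
The integral of the second term of \eqref{eq:expand} equals $\E_I\,\Xi(I,(q_{t-1})_{t\in I})$, which is at least $\E_I\min_r\Xi(I,r)$.

For fixed $I$ and $r$, each product in $\Xi$ is a deterministic function with values in $[0,1]$, and $\mu(F_j)\le1/b$. So $\Xi(I,r)$ is a sum of $L$ martingale differences, each confined, given the past, to an interval of length $1/b$. Hoeffding's lemma gives $\E e^{-\eta\Xi(I,r)}\le e^{\eta^2L/(8b^2)}$ for all $\eta>0$. Summing over $r$ and using Jensen's inequality,
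$$\E\max_r\big(-\Xi(I,r)\big)\le\inf_{\eta>0}\left(\frac{|I|\ln|Q'|}{\eta}+\frac{\eta L}{8b^2}\right)=\frac1b\sqrt{\frac{L|I|\ln|Q'|}2}\le\frac{\sqrt{L|I|B}}b.$$
Since $\E|I|=L/b$, the average of this bound over $I$ is at most $(L/b)\sqrt{B/b}$. The earlier error $L/(2b^2)$ is no larger. Finally, $\mu(\bigcup_tF_t)=1-\int U_L\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
\textbf{Step 1: the maze.} Set
$$\delta=\frac1{\lceil20k/\varepsilon\rceil},\qquad d=R=\delta^{-2},\qquad b=4B\delta^{-8},\qquad D=bd.$$
For $h\ge1$, the tangent to $1-e^{-x}$ at $x=\theta_{h-1}$ gives
\begin{equation}\label{eq:tangent}
1-e^{-x}\le\alpha_h+(1-\theta_h)x,\qquad\text{where }\alpha_h=\theta_h-(1-\theta_h)\theta_{h-1}.
\end{equation}
Taking $x=0$ shows that $\alpha_h\ge0$. Put $\alpha_0=1$ and $\lambda_h=\prod_{j=h+1}^k(1-\theta_j)\le1$. For $h\ge1$ we have $\lambda_h\alpha_h=\lambda_h\theta_h-\lambda_{h-1}\theta_{h-1}$, so $\sum_{h=0}^k\lambda_h\alpha_h=\theta_k$. Define the travel times
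$$c_h=\left\lceil\left(\frac{\lambda_h\alpha_h}\delta+2\right)D^h\right\rceil,\qquad h=0,\dots,k.$$

There are $R$ complete $D$-ary trees of height $k$, with a reward at each leaf. The children of each internal node are divided among $b$ doors, with $d$ children behind each door. The agent moves as follows.
\begin{itemize}
\item At $s_0$ it chooses a tree, and reaches its root after $c_k$ steps.
\item At a node of height $h\ge1$ it may play \emph{open}. This takes it to a uniformly random door of that node. There it chooses one of the $d$ children and follows a corridor to it. The whole move takes $c_{h-1}\ge2$ steps.
\item At any node it may play \emph{up}, which takes it to the parent in one step. The parent of a root is $s_0$.
\end{itemize}
There are no choices inside a corridor. Finally, let
\begin{equation}\label{eq:time}
H=\sum_{h=0}^k(c_h+1)D^{k-h}\le\frac{D^k}\delta\big(\theta_k+4(k+1)\delta\big),\qquad\gamma=1-\frac\delta H.
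\end{equation}
There are $n=RD^k\le(B\delta^{-13})^k$ rewards and $O(RH)=O(n/\delta)$ states. Since $1/\delta\le21k/\varepsilon$, these sizes are as claimed.

\textbf{Step 2: the value of OPT.} Consider the following way to \emph{explore} an internal node. Play \emph{open} $D$ times. Each time, if the door has a child that has not been entered, enter it and explore it recursively. Otherwise, enter any child and return at once. Then play \emph{up}.

The number $O$ of times that a given door opens is binomial with mean $d$. So $\E(d-O)_+=\frac12\E|O-d|\le\frac12\sqrt d\le\delta d$, and at least $(1-\delta)D$ children are explored in expectation. By induction, and ignoring termination, exploring a tree collects at least $(1-\delta)^kD^k$ rewards in expectation. It makes at most $D^{k-h}$ entries at height $h$, so it returns to $s_0$ within $H$ steps.

Explore the trees one after another. Since $\gamma^H\ge1-\delta$ and $(1-\delta)^R\le e^{-1/\delta}\le\delta$,
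\begin{equation}\label{eq:opt}
\OPT\ge(1-\delta)^kD^k\sum_{j=1}^R(1-\delta)^j\ge(1-\delta)^{k+2}\frac{D^k}\delta.
\end{equation}

\textbf{Step 3: one visit.} Fix a $B$-bit policy $\pi$. A \emph{visit} to a node starts when the agent arrives there from above. It ends when the agent plays \emph{up} at that node or dies. The \emph{gain} of a visit is the number of distinct leaves seen during it, whether or not they were seen before it. Let $V_h$ be the expected number of visits to nodes of height $h$, and let $G_h$ be the expected sum of their gains. These are finite, and $G_0=V_0$ and $J(\pi)\le G_k$.

Consider a visit to a node of height $h\ge1$, and condition on the history up to its start. We apply Lemma \ref{lem:room} with $L=D/\delta$. Here $\Omega$ is the set of leaves below the node, partitioned by doors, and $Q'=Q\cup\{\text{done}\}$. The state $q_{t-1}$ is the memory before the $t$-th decision at the node, or ``done'' if the visit has ended. The index $g_t$ is the door that would open at that decision. The set $F_t$ consists of the leaves seen in the resulting visit to a child, and is empty if there is no such visit. Neither the dynamics nor $\pi$ has any other access to the past, so the lemma applies. Its error term is $2\delta^{-3}\sqrt{\delta^8/4}=\delta$.

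Let $\nu$ be the number of visits to children during this visit, and let $\Gamma$ be the sum of their gains. Then $x\le\E\Gamma/D^h$. If $\nu\le L$, the gain of the visit is $D^h\mu(\bigcup_tF_t)$. Otherwise it is at most $D^h\le\delta D^{h-1}\nu$. By Lemma \ref{lem:room} and \eqref{eq:tangent}, the expected gain is at most
$$(\alpha_h+\delta)D^h+(1-\theta_h)\E\Gamma+\delta D^{h-1}\E\nu.$$
Summing over all visits at height $h$ gives
\begin{equation}\label{eq:rec}
G_h\le(1-\theta_h)G_{h-1}+(\alpha_h+\delta)D^hV_h+\delta D^{h-1}V_{h-1}.
\end{equation}

\textbf{Step 4: all levels.} Multiply \eqref{eq:rec} by $\lambda_h$ and sum over $h=1,\dots,k$. The gains telescope, since $\lambda_h(1-\theta_h)=\lambda_{h-1}$ and $\lambda_k=1$. We get
$$G_k\le\sum_{h=0}^k(\lambda_h\alpha_h+2\delta)D^hV_h\le\delta\sum_{h=0}^kc_hV_h.$$
Each visit at height $h$ is preceded by $c_h$ steps of travel, and these steps are disjoint for different visits. So $\sum_hc_hV_h$ is at most the expected lifetime, which is at most $1/(1-\gamma)=H/\delta$. Thus $J(\pi)\le H$. By \eqref{eq:time} and \eqref{eq:opt},
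\[
\frac{J(\pi)}{\OPT}\le\frac{\theta_k+4(k+1)\delta}{(1-\delta)^{k+2}}\le\frac{\theta_k+0.4\varepsilon}{1-0.15\varepsilon}\le\theta_k+\varepsilon.\qedhere
\]
\end{proof}

A $B$-bit policy does not read the reward signal. An exact signal would reveal whether the current reward was collected before, so the environment would serve as $n$ further bits of memory. The theorem does not cover that setting. It does cover sufficiently noisy signals. Suppose that a first visit pays $1/\eta$ with probability $\eta$, and zero otherwise. Except with probability $n\eta$, a policy that observes the payments sees only zeros. Observing them therefore adds at most $n^2\eta$ to its value.

\subsection{Checkpoints with Forecasts (CF)}
For $k=1$, the two results above give $1/2$ and $1-1/e$. We now show that $1-1/e$ is the right constant for sublinear memory.

Suppose that we cut the optimal route into blocks, and imitate each block given the checkpoints so far. Given all the checkpoints, the imitated blocks are independent. This would yield $1-1/e$ if their probabilities of claiming a reward summed to at most one. The sum can be larger, because a later checkpoint of the optimal route may reveal something about an earlier block. CF therefore stores a \emph{note} at the end of each block, which includes a few simulated samples of all the later notes. Once these forecasts are known, the actual future reveals little more.

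\begin{theorem}[CF Performance]\label{thm:cf}
Every MDP with $n$ collectible rewards has a policy CF with $o(n)$ bits of memory such that
$$\frac{J(\mathrm{CF})}{\OPT}\ge\left(1-\frac1e\right)\left(1-\frac1{\sqrt{\log n}}\right).$$
The memory bound is $O(n\log\log n/\sqrt{\log n})$, independently of the MDP.
\end{theorem}

\subsection{The trade-off}
\begin{theorem}[Memory versus Return]\label{thm:main}
As $n\to\infty$:
\begin{enumerate}
\item $\rho(n,B)=\Theta(\log B/\log n)$, uniformly for $\log^3n\le B\le n$.
\item For a fixed integer $k\ge1$ and a fixed $\frac1{k+1}<\beta<\frac1k$,
$$\frac1{k+1}\le\rho(n,\lceil n^\beta\rceil)\le\theta_k+o(1)\le\frac2{k+2}+o(1).$$
\item To guarantee $\OPT/2$, $O(\sqrt n\log n)$ bits suffice and $\Omega(\sqrt n)$ bits are necessary.
\item Every $B=o(n)$ has $\rho(n,B)\le1-1/e+o(1)$, and some $B=o(n)$ has $\rho(n,B)\to1-1/e$.
\end{enumerate}
\end{theorem}
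\begin{proof}
The inequality $1/(1-e^{-x})\ge1/x+1/2$ for $x>0$ gives $\theta_k\le2/(k+2)$ by induction.

For the lower bound in part 1, use Theorem \ref{thm:ch} with $m=\lfloor B/(6\log^2n)\rfloor\ge B^{1/3}/12$ and $k+1=\lceil\log_mn\rceil\le2\log n$. This takes at most $B$ bits, and $k+1=O(\log n/\log B)$. For the upper bound, let $k=\lfloor\log n/(14\log B)\rfloor$. If $k=0$, then $\rho\le1$ suffices. Otherwise, use Theorem \ref{thm:imp} with $\varepsilon=1/k$. Since $21k^2\le B$ for large $n$, the MDP has at most $B^{14k}\le n$ rewards, and so $\rho\le3/k$.

Part 2 follows from Theorem \ref{thm:ch} with $m=\lceil n^{1/(k+1)}\rceil$, and from Theorem \ref{thm:imp} with an arbitrarily small fixed $\varepsilon$. Part 3 follows from Theorem \ref{thm:ch} with $k=1$, and from Theorem \ref{thm:imp} with $k=2$ and $\varepsilon=0.02$, since $\theta_2<0.47$. Part 4 follows from Theorem \ref{thm:imp} with $k=1$ and from Theorem \ref{thm:cf}.
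\end{proof}

\section{Related work}
{\bf Deterministic dynamics.} \citet{blum} and \citet{farbstein} gave constant-factor approximations for RD-TSP in undirected graphs. In directed graphs, \citet{zhao} obtained a constant factor for orienteering, and \citet{belgi} a logarithmic factor for submodular rewards, both in polynomial time. The local policies of \citet{zahavy18} see the whole history but little of the map. We study the opposite restriction, which has force only under stochastic dynamics.

{\bf Submodular MDPs} \citep{prajapat} include collectible rewards as a special case. The closest work to ours is that of \citet{rz}. For horizon $H$, they give an $O(\log H)$-approximation in quasipolynomial time, whose decisions depend on $O(\log H)$ earlier states, and an $O(H^\varepsilon)$-approximation in polynomial time. CH builds on their idea of a linear program that conditions on earlier states. Their policy keeps one state per level, and its loss grows with the branching factor. By keeping all the checkpoints of a level, CH loses only the depth. \citet{chekuri} achieved this in deterministic graphs by guessing several future vertices, which a policy in an MDP cannot do. The final inequality in the proof of Theorem \ref{thm:sub} is from their recursive greedy analysis. Bounding a hitting probability through a conditional expected count is standard in Steiner tree rounding \citep{gkr,rothvoss}. Theorem \ref{thm:cf} adapts the pinning argument of \citet{montanari} and \citet{raghavendra}.

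{\bf Memory lower bounds.} Exponentially many memory states can be needed to win generalized reachability games \citep{fijalkow}. That result concerns exact winning rather than approximate value. \citet{alon} showed that an allocator with little memory cannot exploit multiple choices when it places balls into bins. Lemma \ref{lem:room} is a statement of this kind, and it shares their use of martingales with a union bound over memory states. Critical branching on a tree is also the source of the integrality gap of \citet{halperin} for group Steiner tree. In our maze the branching is forced by lack of memory, and each reward occupies a single state.

\section{Conclusions}
With stochastic dynamics, the exponential state of a collectible reward problem cannot be compressed for free. Keeping $B$ bits of it costs a factor of $\Theta(\log n/\log B)$ in the worst case, and a simple hierarchy of options attains this bound.

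Several questions remain open. For $B=n^\beta$ with $1/\beta$ not an integer, our bounds differ by a factor smaller than two, and we do not know whether $\theta_k$ is the exact answer. We have not determined $\rho(n,B)$ for $B=O(\log n)$, and our planner does not run in polynomial time. It would also be useful to know how much a policy gains from an exact reward signal.

\clearpage
\section{Submodular rewards}
\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $X^*$ be the route of a policy that maximizes $J_f$. Run CH with $y_t(z,v)=\Pr[Z^*_t=z,X^*_{t+1}=v]$, and let $X$ be its route. Then $(Z_t,X_{t+1})$ and $(Z^*_t,X^*_{t+1})$ have the same distribution. For an interval $I$ of rounds, let $X_I$ be the set of rewards claimed in $I$. We write $g(F\mid F')=g(F\cup F')-g(F')$.

We prove the following by induction on $h=1,\dots,k+1$. Let $I=(t_0,t_0+m^h]$, where $m^h$ divides $t_0<T$. Let $z$ have positive probability, and let $g$ be monotone submodular with $g(\emptyset)=0$. Then
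$$h\,\E[g(X_I)\mid Z_{t_0}=z]\ge\E[g(X^*_I)\mid Z^*_{t_0}=z].$$
The theorem is the case $h=k+1$ and $g=f$.

For $h=1$, the pair $(Z_{t_0+m-1},X_{t_0+m})$ determines both $Z_{t_0}$ and $X_I$. So the two sides are equal.

For $h>1$, condition throughout on $Z_{t_0}=z$. Let $t_j=t_0+jm^{h-1}$. For $0\le j<m$, let $I_j=(t_j,t_{j+1}]$ and $F_j=X_{(t_0,t_j]}$. Couple the two routes by drawing $X$ first, and then drawing $X^*$ from its distribution given $Z^*_{t_{m-1}}=Z_{t_{m-1}}$. By \eqref{eq:nest}, $Z^*_{t_j}=Z_{t_j}$ for every $j<m$.

Given $Z_{t_j}$, the set $F_j$ is independent of the later part of $X$, including $Z_{t_{m-1}}$. It is therefore also independent of $X^*$. So we may condition on $(Z_{t_j},F_j)$ and apply the induction hypothesis to $g(\cdot\mid F_j)$. With submodularity and monotonicity, this gives
$$(h-1)\,\E\,g(X_{I_j}\mid F_j)\ge\E\,g(X^*_{I_j}\mid F_j)\ge\E\,g(X^*_{I_j}\mid X_I).$$
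Summing over $j$,
\[
(h-1)\,\E\,g(X_I)\ge\E\,g(X^*_I\mid X_I)\ge\E\,g(X^*_I)-\E\,g(X_I).\qedhere
\]
\end{proof}

\section{CF performance}
\begin{proof}[Proof of Theorem \ref{thm:cf}]
We may assume that $n\ge3$. Let $m=\lceil\sqrt{\log n}\rceil$, $r=m^3$ and $\ell=\lceil n/m\rceil$. Cut the optimal route into $m$ blocks of $\ell$ rounds. Let $Y_j\in\{0,1\}^n$ indicate the rewards claimed in block $j$, and let $\mathcal H_j$ be the history at the end of that block. Then $\sum_jY_j\le\mathbf 1$ coordinatewise, and $\sum_j\E\|Y_j\|_2^2=\OPT$.

\textbf{Step 1: the notes.} We attach notes $W=(W_1,\dots,W_m)$ to the optimal route. The note $W_j$ is drawn from $\mathcal H_j$ with fresh randomness, and we define its distribution for $j=m,\dots,1$ in this order. It consists of:
\begin{itemize}
\item the checkpoint $X^*_{j\ell}$;
\item a uniform integer $r_j\in\{0,\dots,r-1\}$;
\item $r_j$ independent samples from the distribution of $W_{>j}$ given $\mathcal H_j$ (empty for $j=m$).
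\end{itemize}
If $W_{>j}$ takes $\sigma$ bits, then $W_{\ge j}$ takes at most $r\sigma+O(\log(nr))$ bits. So all the notes take $O(r^m\log(nr))=n^{o(1)}$ bits.

\textbf{Step 2: the policy.} During block $j$, CF stores the round number, the notes $W_{<j}$, its last claim, and the unordered set claimed in this block. The set takes $O((n/m)\log m)$ bits, which gives the memory bound.

In each round, CF runs an option whose outcome has the distribution of the next optimal claim, given these same data. Such an option exists by Lemma \ref{lem:option}: given the history, the stored notes are independent of the future, so this distribution is a mixture of points of $K_u$, where $u$ is the last claim. At the end of the block, CF draws $W_j$ from its conditional distribution given the stored data, and erases the set. For the analysis, the process continues after death with outcomes $\bot$.

By induction, the stored data always have the same distribution as on the optimal route. At the end of block $j$, they are determined by $W_{\le j}$. Hence the joint distribution of the blocks and notes of CF is $\prod_j\Pr[Y_j,W_j\mid W_{<j}]$, with the factors taken from the optimal route. In particular, $W$ has the same distribution in both processes. Given $W$, the blocks of CF are independent, and the $j$-th has mean $\E[Y_j\mid W_{\le j}]$.

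Let $\Lambda=\sum_j\E[Y_j\mid W_{\le j}]$, so that $\E\sum_i\Lambda_i=\OPT$. Since $1-e^{-x}\ge(1-1/e)\min\{x,1\}$ for $x\ge0$,
\begin{equation}\label{eq:cf}
J(\mathrm{CF})\ge\E\sum_i\left(1-e^{-\Lambda_i}\right)\ge\left(1-\frac1e\right)\left(\OPT-\E\sum_i(\Lambda_i-1)_+\right).
\end{equation}

\textbf{Step 3: the future reveals little.} Fix $j$, and work on the optimal route. Given $(\mathcal H_j,W_{<j})$, let $W^{(1)},\dots,W^{(r)}$ be independent samples of $W_{>j}$. The vectors
$$M_t=\E\left[Y_j\mid W_{<j},X^*_{j\ell},W^{(1)},\dots,W^{(t)}\right]$$
form a martingale. The note $W_j$ contains $r_j$ such samples, and the actual $W_{>j}$ is distributed as one more. By orthogonality of martingale increments,
$$\E\big\|\E[Y_j\mid W]-\E[Y_j\mid W_{\le j}]\big\|_2^2=\frac1r\sum_{t=0}^{r-1}\E\|M_{t+1}-M_t\|_2^2\le\frac1r\E\|Y_j\|_2^2.$$
Let $\Lambda'=\sum_j\E[Y_j\mid W]$. Then $\Lambda'\le\mathbf 1$, and Cauchy--Schwarz gives $\E\|\Lambda-\Lambda'\|_2^2\le(m/r)\OPT$. The expected number of indices with $\Lambda_i>1$ is at most $\E\sum_i\Lambda_i=\OPT$. A second use of Cauchy--Schwarz gives
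$$\E\sum_i(\Lambda_i-1)_+\le\E\sum_i|\Lambda_i-\Lambda'_i|\,\mathbf 1[\Lambda_i>1]\le\sqrt{\frac mr}\,\OPT=\frac{\OPT}m.$$
Substituting this into \eqref{eq:cf} completes the proof.
\end{proof}

\end{document}
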